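# A Short Proof of Variance Monotonicity for Association Rule Mining with Non-uniform Privacy Concerns

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binary dataset can be protected by flipping its entries independently, each item being kept with its own probability, called its randomization factor. Xia, Yang, Chi and Muntz proved that when all factors exceed 1/2, raising one of them cannot increase the variance of the MASK support estimate. Their proof computes two covariance matrices and shows, with the help of three appendices, that the difference is positive semidefinite.

We prove this theorem, including the comparison of covariance matrices, without computing any variance or any entry of an inverse matrix. The noisier dataset can be obtained by randomizing the less noisy one again. The estimate from the less noisy dataset is then the conditional expectation of the other estimate, and the law of total variance finishes the proof. Under the same assumptions, the argument covers every convex loss.

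## 1 Motivation

Some questions in a survey are more sensitive than others, so it is natural to randomize different items by different amounts. Xia, Yang, Chi and Muntz [12] studied association rule mining in this setting. Their main result, Theorem 2 of [12], justifies the practice: with independent flips and all factors above 1/2, keeping one item with higher probability never increases the variance of the MASK estimate of an itemset's support.

The theorem has a simple explanation. Whoever holds the more accurate dataset can manufacture the less accurate one by flipping more entries. This observation alone is not a proof, because the theorem compares two prescribed estimators and not the best possible uses of two datasets. The missing fact is that averaging the noisier estimate over the extra flips returns *exactly* the other estimate. That takes one line to check.

For independent flips and factors in $(1/2,1]$, this paper gives:

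1) A short, self-contained proof of Theorem 2 of [12], together with the covariance comparison obtained in the original proof. Any number of factors may be raised at once.

2) The same comparison for every convex loss, including expected absolute error.

3) A short proof that the RE algorithm of [12] returns the MASK estimate, so that the conclusions on support estimates hold for RE too.

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 describe the MASK and RE estimators. Section 6 proves the main theorem and does not depend on Section 5. Section 7 compares the proof with the alternatives, and Section 8 concludes.

## 2 Related Work

Randomized response is due to Warner [11]. [9] applies it to association rules and introduces MASK, and [4] derives an unbiased support estimator and its variance for another family of randomizations. The Kronecker product form of the transition matrix goes back to [3]; see also [10].

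[12] contains the only proof we know that addresses the theorem directly. It writes the covariance of the randomized counts as a sum of multinomial covariances and conjugates the difference of the two estimators' covariances by both transition matrices. It then splits each resulting term into an entrywise product of positive semidefinite matrices and applies the Schur product theorem.

Two later results lead to shorter proofs, and they are the closest work to ours.

[5] writes the unbiased estimator of an OR or an AND of randomized bits as a product of debiased bits. Its Theorem 3 gives the variance for OR. After complementing the bits, the variance for a tuple with true values $v_X$ is

$$\prod_X\Big(v_X+\frac{p_X(1-p_X)}{(2p_X-1)^2}\Big)-\prod_X v_X ,$$

where $p_X$ is the factor of item $X$. To deduce the theorem, one identifies MASK with the sum of these products over all tuples, adds the variances, and checks that the fraction decreases in $p_X$.

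[7] studies estimation by inverting a row-stochastic matrix $W$. Its Theorem 7 is a data-processing inequality for $\Phi(W)=W(W^{-1}\odot W^{-1})$, where $\odot$ is the entrywise product: composing $W$ with a further invertible channel decreases no entry of $\Phi$. To deduce the theorem, one expresses the variance through $\Phi$ and factors the noisier transition matrix through the other. Our proof uses the same factorization and rests on the same principle.

The tools we use are classical. Comparing experiments by adding noise to one of them is Blackwell's idea [2], and reducing variance by conditioning is the argument of Rao [8] and Blackwell [1]. The composition rule for random flips is the semigroup property of the noise operator [6]. Our contribution is to apply these ideas to the whole dataset at once, which removes the second-moment calculations.

## 3 Problem Definition

Fix a binary dataset $\mathcal D$ and an itemset $\mathcal I$ of $K$ items. Columns outside $\mathcal I$ play no role, so we discard them. The *pattern* of a tuple is the set of items it contains. For $f\subseteq\mathcal I$, let $C_f$ count the tuples whose pattern equals $f$, and let the *support* $S_f$ count those whose pattern contains $f$. Write $\vec C$ for the column vector of the $2^K$ counts $C_f$. Note that $C_{\mathcal I}=S_{\mathcal I}$.

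**Definition 1** *To **randomize** a dataset with factors $p_X\in(1/2,1]$, $X\in\mathcal I$, is to keep each entry of column $X$ with probability $p_X$ and flip it with probability $\overline{p_X}=1-p_X$, independently for all entries.* □

This is the model of [12], including its assumption $p_X>1/2$. The counts and supports of the randomized dataset $\mathcal D'$ are written $\vec C'$ and $S'_f$. All randomness comes from the flips, so every random variable below takes finitely many values.

## 4 The MASK Estimator

Let $\mathbb P(i,j)$ be the probability that randomization turns a tuple with pattern $j$ into one with pattern $i$. We call $\mathbb P$ the **transition matrix**. Adding these probabilities over the tuples gives, for any dataset and any factors,

$$E[\vec C']=\mathbb P\,\vec C. \tag{1}$$

Since items are flipped independently, $\mathbb P$ is the Kronecker product of the matrices $\begin{pmatrix}p_X&\overline{p_X}\\ \overline{p_X}&p_X\end{pmatrix}$. Each has determinant $2p_X-1\neq0$, so $\mathbb P$ is invertible. The MASK estimate of $\vec C$ is

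$$\widehat C=\mathbb P^{-1}\vec C'. \tag{2}$$

Its coordinate indexed by $\mathcal I$ is the support estimate. We denote it by $\widehat S$; in [12] it is $C^{MASK}_{\mathcal I,\emptyset}$.

## 5 The RE Estimator

The RE algorithm of [12] solves the equations

$$S'_g=\sum_{f\subseteq g}a_{g,f}\,S^{RE}_f\quad(g\subseteq\mathcal I),\qquad a_{g,f}=\prod_{X\in f}(2p_X-1)\prod_{X\in g\setminus f}\overline{p_X}, \tag{3}$$

in order of increasing $|g|$. The system is triangular and $a_{g,g}\ne0$, so its solution is unique. The following is Theorem 1 of [12].

**Theorem 1.** *For factors in $(1/2,1]$, we have $S^{RE}_{\mathcal I}=\widehat S$.*

**Proof.** After randomization, a tuple with true values $v_X$ contains $g$ with probability

$$\prod_{X\in g}\big(\overline{p_X}+(2p_X-1)v_X\big)=\sum_{f\subseteq g}a_{g,f}\prod_{X\in f}v_X .$$

Summing over tuples gives $E[S'_g]=\sum_{f\subseteq g}a_{g,f}S_f$. Thus the numbers $S_f$ and the numbers $E[S_f^{RE}]$ solve the same triangular system, and $E[S^{RE}_{\mathcal I}]=S_{\mathcal I}=C_{\mathcal I}$.

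Each $S'_g$ is a sum of coordinates of $\vec C'$, so $S^{RE}_{\mathcal I}=u^T\vec C'$ for a vector $u$ that depends only on the factors. By (1), $u^T\mathbb P\vec C=C_{\mathcal I}$ for every dataset. Taking datasets with one tuple shows that $u^T\mathbb P$ is row $\mathcal I$ of the identity matrix. Hence $u^T$ is row $\mathcal I$ of $\mathbb P^{-1}$. ∎

## 6 Bias and Variance of the Support Estimator

### 6.1 Bias

Equations (1) and (2) give $E[\widehat C]=\vec C$, so MASK is unbiased. For the variance we use (1) once more, with a randomized dataset in the role of the true one.

### 6.2 Variance

**Theorem 2.** *Let $\mathcal D'$ and $\mathcal D'_1$ be randomizations of $\mathcal D$ with factors $p_X$ and $p'_X$ respectively, where $1/2<p_X\le p'_X\le1$ for all $X\in\mathcal I$. Let $\widehat C,\widehat S$ be the MASK estimates from $\mathcal D'$, and $\widehat C_1,\widehat S_1$ those from $\mathcal D_1'$. Then for every real vector $w$,*

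$$Var(w^T\widehat C_1)\le Var(w^T\widehat C).$$

*Equivalently, $Cov(\widehat C)-Cov(\widehat C_1)$ is positive semidefinite. In particular, $Var(\widehat S_1)\le Var(\widehat S)$.*

Theorem 2 of [12] is the last assertion, in the case where $p'_X=p_X$ for all items but one.

**Proof.** Let $\mathbb P$ and $\mathbb P_1$ be the two transition matrices, and let $\vec C'_1$ be the count vector of $\mathcal D'_1$. Define $q_X\in(1/2,1]$ by $2q_X-1=(2p_X-1)/(2p'_X-1)$. Randomize $\mathcal D'_1$ again, with fresh flips and factors $q_X$, and let $\mathbb Q$ be the transition matrix of this second round.

An entry of column $X$ ends with its true value when it is flipped twice or not at all. This happens, independently for all entries, with probability

$$p'_Xq_X+(1-p'_X)(1-q_X)=\frac{1+(2p'_X-1)(2q_X-1)}{2}=p_X .$$

So the two rounds together form a randomization with factors $p_X$, and summing over a tuple's intermediate pattern gives $\mathbb P=\mathbb Q\,\mathbb P_1$. Since variances depend only on distributions, we may take $\mathcal D'$ to be the output of the second round.

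Applying (1) to that round gives $E[\vec C'\mid\mathcal D'_1]=\mathbb Q\,\vec C'_1$. Therefore

$$E[\widehat C\mid\mathcal D'_1]=\mathbb P^{-1}\mathbb Q\,\vec C'_1=\mathbb P_1^{-1}\vec C'_1=\widehat C_1. \tag{4}$$

By the law of total variance,

$$Var(w^T\widehat C)=Var(w^T\widehat C_1)+E\big[Var(w^T\widehat C\mid\mathcal D'_1)\big]\ \ge\ Var(w^T\widehat C_1).\qquad∎$$

**Corollary 1** *Under the assumptions of Theorem 2, $E[\varphi(\widehat C_1)]\le E[\varphi(\widehat C)]$ for every convex function $\varphi:\mathbb R^{2^K}\to\mathbb R$. In particular, $E|\widehat S_1-S_{\mathcal I}|\le E|\widehat S-S_{\mathcal I}|$.*

**Proof.** By (4) and Jensen's inequality, $\varphi(\widehat C_1)\le E[\varphi(\widehat C)\mid\mathcal D'_1]$. Take expectations. ∎

As an illustration, take one tuple and one item $X$, with $p_X=0.7$ and $p'_X=0.9$, so that $q_X=3/4$. For a reported 1 and a reported 0, the estimate $\widehat S$ equals $7/4$ and $-3/4$, while $\widehat S_1$ equals $9/8$ and $-1/8$. Equation (4) says that

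$$\tfrac34\cdot\tfrac74+\tfrac14\cdot\big(-\tfrac34\big)=\tfrac98,\qquad \tfrac34\cdot\big(-\tfrac34\big)+\tfrac14\cdot\tfrac74=-\tfrac18 .$$

The variance $21/16$ of $\widehat S$ is the variance $9/64$ of $\widehat S_1$ plus the $75/64$ added by the second round.

## 7 Comparison with Other Proofs

Table 1 lists what each proof needs once the estimator has been defined. The two middle rows are the derivations described in Section 2; we assembled them from [5] and [7] for this comparison.

Table 1: Ingredients of four proofs of the variance theorem

| Proof | Structure used | Second moments computed | Final step | Conclusion |
|---|---|---|---|---|
| [12] | Commuting transition matrices; entrywise factorization | Both covariance matrices | Schur product theorem | Covariance |
| From [5] | Explicit inverse; product form of the estimator | For each bit, each tuple, and their sum | Monotonicity of the formula | Variance |
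| From [7] | $\mathbb P=\mathbb Q\mathbb P_1$ | For each tuple, through $\Phi$, and their sum | Theorem 7 of [7] | Variance |
| Section 6.2 | $\mathbb P=\mathbb Q\mathbb P_1$ | None | Law of total variance | Covariance |

The derivation from [5] is also short, and it gives the exact variance, which ours does not. It must, however, find the estimator in closed form and evaluate its moments. The derivation from [7] needs the same factorization as ours, and in addition a variance formula and a separate matrix inequality. This comparison treats Theorem 7 of [7] as given, and we claim no priority over the method by which it is proved there.

## 8 Conclusion and Future Direction

For independent flips with factors above 1/2, the variance theorem of [12] follows from identity (4): the MASK estimate from the more accurate data is an average of MASK estimates from less accurate data. The same identity compares the covariance matrices and all convex losses.

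The experiments in [12] also count false positives and false negatives. These are not convex functions of the estimates, so Corollary 1 does not cover them. It would be useful to know when their expectations are monotone in the randomization factors.
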